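# Kernels for Extended Global Cardinality Constraints with Few Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaspers and Szeider showed that consistency of the Extended Global Cardinality (EGC) constraint has no polynomial kernel in the number of holes, unless NP ⊆ coNP/poly. Their parameter counts only the holes in the cardinality sets. We show that EGC does have a polynomial kernel when the holes in the variable domains are counted as well. With $k$ holes in total, it has a kernel with $O(k^3)$ variables and values, and a compression to $O(k^3)$ bits. The holes in the domains alone do not suffice, unless NP ⊆ coNP/poly.

The same assumption excludes kernels of size $O(k^{2-\varepsilon})$. The exponent 3 is optimal under a stronger assumption: for no $\delta>0$ can unsatisfiable 3CNF formulas with $m$ clauses be recognized by nondeterministic circuits of size $2^{O(m^{1-\delta})}$. Under this stronger assumption every polynomial kernel must increase the number of holes, since it cannot guarantee $O(k^{3/2-\varepsilon})$ of them.

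## 1 Introduction

Constraint solvers rely on global constraints to express recurring patterns, such as a limit on how often each value is used. For many of these constraints consistency is NP-hard, but becomes polynomial when the sets involved are intervals. Bessière et al. [2] measured the distance from this easy case by the number of *holes* and obtained fixed-parameter algorithms. Gaspers and Szeider [13] then asked how far polynomial-time preprocessing can shrink a constraint with few holes. They reached two contrasting answers.

1. An AtMost-NValue constraint with $k$ holes has a kernel with $O(k^2)$ variables and values [13, Theorem 8].
2. The EGC constraint has no polynomial kernel in the number of holes, unless NP ⊆ coNP/poly [13, Theorem 7].

These two results do not count the same holes. An EGC constraint involves two kinds of sets: each variable has a *domain*, and each value has a *cardinality set* that says how many variables may take it. The first result counts holes in domains. The second counts holes in cardinality sets, and its proof stores the clauses of a formula in the domains, whose holes are not counted. So it is natural to ask what preprocessing can achieve for an EGC constraint that has few holes of both kinds. To our knowledge, this question has not been considered.

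Let $k$ be the total number of holes. We obtain the following results.

**A cubic kernel.** EGC consistency has a kernel with $O(k^3)$ variables and values, and a compression to $O(k^3)$ bits (Theorem 4).

**Which holes matter.** The holes in the domains alone do not give a polynomial kernel, unless NP ⊆ coNP/poly (Theorem 1). On the other hand, it suffices to count the holes in the cardinality sets and the *variables* whose domains have holes, however many holes those domains have (Theorem 5).

**The exponent.** There is no compression to $O(k^{2-\varepsilon})$ bits unless NP ⊆ coNP/poly (Theorem 2). There is none to $O(k^{3-\varepsilon})$ bits under the stronger hypothesis from the abstract, which we call (H) (Corollary 1). Any superquadratic lower bound would rule out subexponential algorithms for NP (Proposition 2). Unconditionally, $\Omega(k^3)$ bits are needed to record which choices of intervals are consistent (Proposition 1).

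**Holes must be added.** Under (H), no polynomial kernel can guarantee $O(k^{3/2-\varepsilon})$ holes (Corollary 2). Thus, under (H), EGC is a natural problem with a polynomial kernel but no *strict* polynomial kernel in the sense of [5, 11].

The upper and lower bounds have a common explanation. Seen from the $O(k)$ positions next to holes, the variables with interval domains behave like a table of $O(k^2)$ numbers. We can assume that these numbers have $O(k)$ bits, since otherwise exhaustive search takes polynomial time. Conversely, variables with interval domains can store an arbitrary table of this size, and $O(k)$ holes suffice to read any one entry.

### Outline

Section 2 gives definitions and facts about matchings, and Section 3 the tool behind our lower bounds. Section 4 proves the lower bounds. Section 5 presents the kernels and their consequences, with one proof deferred to Appendix A. Related work is discussed where it is used. Section 6 lists open questions.

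## 2 Formal Background

A *compression* of size $g$ for a parameterized problem is a polynomial-time many-one reduction to some language that maps instances with parameter $k$ to strings of at most $g(k)$ bits. A *kernel* is a compression into the problem itself whose output parameter is also bounded by $g(k)$. A kernel is *strict* if it increases the parameter by at most an additive constant. Logarithms have base 2.

An *EGC constraint* $C$ consists of:

- a set $X$ of $n$ variables and an ordered set $D=\{1,\dots,d\}$ of values;
- a nonempty domain $\mathrm{dom}(x)\subseteq D$ for each $x\in X$;
- a cardinality set $K(v)$ of nonnegative integers for each $v\in D$.

An *instantiation* gives each variable a value from its domain. The *load* of $v$ is the number of variables that take $v$. The instantiation is *legal* if the load of every $v$ lies in $K(v)$, and $C$ is *consistent* if it has a legal instantiation. As in [13], the input lists every variable and every value. We may assume $\emptyset\ne K(v)\subseteq\{0,\dots,n\}$.

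A set of integers with $h+1$ maximal intervals has $h$ *holes*. A variable or value is *irregular* if its domain or cardinality set has a hole, and *regular* otherwise. We use four parameters.

| | Number of holes | Number of sets with a hole |
|---|---|---|
| Domains | $k_X$ | $q_X$ |
| Cardinality sets | $k_D$ | $q_D$ |

Throughout, $k=k_X+k_D$. For a parameter $\kappa$ we study the following problem.

> **EGC-Cons**$(\kappa)$
>
> *Instance:* An EGC constraint $C$.
>
> *Parameter:* The integer $\kappa$.
>
> *Question:* Is $C$ consistent?

A *branch* of $C$ restricts every domain and every cardinality set that has a hole to one of its maximal intervals. Clearly $C$ is consistent if and only if some branch is.

For $\mu\in\mathbb N^D$ and $S\subseteq D$ we write $\mu(S)=\sum_{v\in S}\mu_v$. A partial instantiation is *$\mu$-bounded* if every $v$ has load at most $\mu_v$. Let $\nu(\mu)$ be the largest number of variables assigned by a $\mu$-bounded partial instantiation. This is a maximum matching problem with $\mu_v$ copies of each value $v$. We use two classical facts (see [20]).

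**Fact 1** (Mendelsohn–Dulmage). *Let $M_1,M_2$ be matchings in a bipartite graph with sides $A,B$. Some matching covers all vertices of $A$ covered by $M_1$ and all vertices of $B$ covered by $M_2$.*

**Fact 2** (deficiency form of Hall's theorem).
$$n-\nu(\mu)=\max_{S\subseteq D}\bigl(|\{x:\mathrm{dom}(x)\subseteq S\}|-\mu(S)\bigr).$$

Consistency is polynomial when all cardinality sets are intervals [19]. In that case the lower and upper bounds can be checked separately, as in Quimper et al. [18].

**Lemma 1.** *Suppose $K(v)=[l_v,u_v]$ for all $v$. Then $C$ is consistent if and only if $\nu(u)=n$ and $\nu(l)=l(D)$.*

*Proof.* Necessity is clear. For sufficiency, take $u_v$ copies of each value $v$. One matching covers $X$, and another covers $l_v$ copies of each $v$. Apply Fact 1. ∎

## 3 Tools for Kernel Lower Bounds

Circuits have bounded fan-in, and their size includes their inputs. A *nondeterministic circuit* has additional guessed inputs, and accepts if some guess makes it output 1.

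We need the covering argument of Fortnow and Santhanam [12], in the form of Dell and van Melkebeek [8]. We include the proof because we apply it to reductions that take superpolynomial time.

**Lemma 2.** *Let $f:\{0,1\}^L\to\{0,1\}$, let $Q$ be a language, and let $c,t\ge1$ be integers. Suppose that a circuit of size $T$ maps each tuple $(x_1,\dots,x_t)$ of $L$-bit strings to a string of at most $ct$ bits, which lies in $Q$ if and only if $f(x_i)=1$ for some $i$. Then $1-f$ has a nondeterministic circuit of size $2^cT^{O(1)}$.*

*Proof.* Let $\emptyset\ne U\subseteq f^{-1}(0)$. Some string $y\notin Q$ is the image of at least $|U|^t/2^{ct+1}$ tuples from $U^t$. At least $|U|/2^{c+1}$ elements of $U$ occur in these tuples. Record $y$, remove these elements, and repeat.

Starting from $U=f^{-1}(0)$, the process ends within $2^{c+1}L$ rounds. On input $x$, the nondeterministic circuit guesses a tuple containing $x$ and accepts if its image was recorded. ∎

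We encode a 3CNF formula with $m$ clauses as a list of $3m$ literals, using $L=\Theta(m\log m)$ bits. Satisfiability then has nondeterministic circuits of size $O(m\log^3m)$. Such a circuit guesses a truth value for each variable occurrence and checks the clauses. It then sorts the occurrences by variable with Batcher's network [1], and checks that neighboring occurrences of the same variable agree.

Besides NP ⊄ coNP/poly, we use the following stronger assumption.

> **Hypothesis (H).** There is no $\delta>0$ such that the unsatisfiable 3CNF formulas with $m$ clauses are recognized by nondeterministic circuits of size $2^{O(m^{1-\delta})}$.

The variant of (H) with size $2^{o(m)}$ is false, by the recent refutation of the Exponential Time Hypothesis (see [4] for an account). The new algorithms save only a polylogarithmic factor in the exponent, so they do not contradict (H).

## 4 Kernel Lower Bounds

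### 4.1 Encoding Formulas and Blocks

A *block* is an ordered set of values together with a multiset $\mathcal J$ of nonempty intervals of that set. Each value $v$ of the block is of one of two types.

- A *controlled* value has a positive integer weight $b_v$ and a control literal $\lambda_v$.
- A *free* value has a finite set $F_v\subseteq\mathbb N$.

A truth assignment $\tau$ *satisfies* the block if we can pick one value from each member of $\mathcal J$ so that every controlled $v$ is picked exactly $b_v\tau(\lambda_v)$ times, and the number of times every free $v$ is picked lies in $F_v$.

The *size* of a CNF formula is its number of variables plus its number of literal occurrences. Without blocks, the next construction is a variant of the reduction of Quimper et al. [18].

**Lemma 3.** *Let $\Phi$ be a CNF formula of size $s$ without empty clauses. Let disjoint blocks with $N$ values in total be given, controlled by literals over the variables of $\Phi$. In polynomial time, with numbers written in unary, we can construct an EGC constraint with the following properties.*

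1. *It has $O(s+N)$ values and $O(s+N)$ variables with two-element domains. Its other variables have domains that are intervals of blocks.*
2. *The cardinality set of every value that is not free has at most one hole.*
3. *Every literal is a value. The truth assignments obtained from legal instantiations, by making the literals of load $0$ true, are exactly those that satisfy $\Phi$ and all blocks.*

*Proof.* The values are the literals, the clauses, and the values of the blocks. Each block is kept consecutive and in its given order. Put $M=N+1$. There are three groups of variables.

- Each Boolean variable $z$ has a *selector* with domain $\{z,\neg z\}$.
- Each occurrence of a literal $\lambda$ in a clause $c$ has a *port* with domain $\{\lambda,c\}$. Each controlled value $v$ has a port with domain $\{\lambda_v,v\}$.
- Each member $J$ of a multiset $\mathcal J$ has $M$ *bulk variables* with domain $J$.

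Let $\pi_\lambda$ be the number of ports whose domain contains the literal $\lambda$. For literals and clauses we set
$$K(\lambda)=\{0,\pi_\lambda+1\},\qquad K(c)=\{1,\dots,|c|\}.$$
We set $K(v)=\{0,Mb_v+1\}$ for controlled $v$, and $K(v)=\{Mi:i\in F_v\}$ for free $v$. Properties 1 and 2 are immediate.

Suppose $\tau$ satisfies $\Phi$ and the blocks. Send each selector to its false literal, and each port of a false literal to that literal. Send every other port to its second value. Send the bulk variables of $J$ to the value picked from $J$. This instantiation is legal and gives back $\tau$.

Conversely, consider a legal instantiation. A literal taken by its selector must be taken by all its ports. The opposite literal has load at most its number of ports, and hence load 0. This defines $\tau$, and a port takes its second value exactly when its literal is true. The sets $K(c)$ now show that $\tau$ satisfies $\Phi$.

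Fix a block and count the bulk variables at each of its values. The count is a multiple of $M$ at a free value, and is $Mb_v$ at a controlled value whose literal is true. At a controlled value whose literal is false, it is $0$ or $Mb_v+1$. The counts sum to $M|\mathcal J|$, and the block has fewer than $M$ values. So the case $Mb_v+1$ never occurs. Dividing by $M$ gives a fractional way of picking values with the required integer totals. By integrality of bipartite flows, $\tau$ satisfies the block. ∎

### 4.2 Holes in the Domains

Gutin et al. [14] showed that EGC-Cons$(|D|)$ is fixed-parameter tractable. We show that a polynomial kernel is unlikely even if $k_X$ is added to this parameter. Like the hardness gadgets in [14], the proof uses cardinality sets as lookup lists.

**Theorem 1.** *EGC-Cons$(|D|+k_X)$ has no polynomial compression unless NP ⊆ coNP/poly.*

*Proof.* Let $f:\{0,1\}^L\to\{0,1\}$ express 3CNF satisfiability, with a nondeterministic circuit of size $s=L^{O(1)}$. Let $x_0,\dots,x_{t-1}\in\{0,1\}^L$ be given, where $t$ is a power of two.

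The formula $\Phi$ has $\log t$ variables that encode an index $i$, and $L$ variables $\xi_1,\dots,\xi_L$. With one further variable for each guessed input and each gate, it expresses that the circuit accepts $\xi$.

For each position $j\le L$ we add a block. It has a value of weight 1 controlled by $\xi_j$, and values of weights $2,4,\dots,t$ controlled by the bits of $i$. It also has one free value, with the set
$$\{\,2t-2i'-x_{i'}[j]:0\le i'<t\,\}.$$
Its multiset consists of $2t$ copies of the whole block. The controlled values are picked $2i+\xi_j$ times in total, so the block is satisfied exactly when $\xi_j=x_i[j]$.

Lemma 3 gives a constraint with $|D|+k_X=O(s+L\log t)$ that is consistent if and only if some $f(x_i)=1$. For a suitable $t=L^{O(1)}$, a polynomial compression of this constraint has at most $t$ bits. Lemma 2 with $c=1$ gives coNP ⊆ NP/poly, which is equivalent to NP ⊆ coNP/poly. ∎

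### 4.3 Holes of Both Kinds

With few holes in total, the cardinality sets can no longer hold long lists. We store the data in the multiplicities of intervals instead.

Let $A:\{1,\dots,r\}^2\to\{0,\dots,2^\ell-1\}$ be a table. Put
$$R=2^{\ell+1},\qquad W(i,j)=Rij+A(i,j),\qquad \beta=\ell+2+2\lceil\log r\rceil,\qquad G=2^\beta .$$
Then $W(i,j)<G$ for all $i,j$.

**Lemma 4.** *Let $\alpha_1,\dots,\alpha_r$, $\alpha'_1,\dots,\alpha'_r$ and $z_0,\dots,z_{\beta-1}$ be literals. There is a block with $2r+2\beta$ values, all controlled, and with $|\mathcal J|=3G-1$, that has the following property. Suppose $\tau$ makes exactly one $\alpha_i$ and exactly one $\alpha'_j$ true, and let $z=\sum_h2^h\tau(z_h)$. Then $\tau$ satisfies the block if and only if $z\ge W(i,j)$. Only $\mathcal J$ depends on $A$.*

*Proof.* The values are, in order,
$$a_r,\dots,a_1,\quad e_0,\dots,e_{\beta-1},\quad a'_1,\dots,a'_r,\quad e'_0,\dots,e'_{\beta-1}.$$
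The values $a_i$ and $a'_j$ have weight $G$ and are controlled by $\alpha_i$ and $\alpha'_j$. The values $e_h$ and $e'_h$ have weight $2^h$ and are controlled by $z_h$ and $\neg z_h$.

Let $W(i,j)=0$ if $i=0$ or $j=0$, and define
$$w_{ij}=W(i,j)-W(i-1,j)-W(i,j-1)+W(i-1,j-1).$$
We have $w_{ij}\ge R-2(2^\ell-1)>0$ and $\sum_{i'\le i,\,j'\le j}w_{i'j'}=W(i,j)$.

Let $J_{ij}$ be the interval strictly between $a_i$ and $a'_j$. The multiset $\mathcal J$ has $w_{ij}$ copies of each $J_{ij}$, and $3G-1-W(r,r)$ copies of the whole block.

Under $\tau$, the values $a_i$ and $a'_j$ must each be picked $G$ times. The values $e_h$ must be picked $z$ times in total, and the values $e'_h$ must be picked $G-1-z$ times. No other value is picked. These numbers sum to $|\mathcal J|$.

The $W(i,j)$ intervals $J_{i'j'}$ with $i'\le i$ and $j'\le j$ lie inside $J_{ij}$. They can only use the values $e_h$, so $z\ge W(i,j)$ is necessary.

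If the inequality holds, assign these intervals to the values $e_h$ without exceeding the required numbers. Every other $J_{i'j'}$ contains $a_i$ or $a'_j$. Assign it to one of them, which is possible as $W(r,r)<G$. The copies of the whole block then fill all remaining places. ∎

Two such blocks read a table entry exactly. We use this to select one of $r^2$ instances. Arranging instances in a square is a standard device for polynomial lower bounds; see Dell and Marx [7].

**Lemma 5.** *Let $f:\{0,1\}^L\to\{0,1\}$ have a given nondeterministic circuit of size $s$, and let $1\le\ell\le L$. From strings $x_{ij}\in\{0,1\}^L$, $1\le i,j\le r$, we can construct in time $(2^\ell rs)^{O(1)}$ an EGC constraint that is consistent if and only if some $f(x_{ij})=1$. It has $O(s+rL/\ell)$ holes and $2^\ell(rs)^{O(1)}$ variables.*

*Proof.* Pad the strings with zeros and cut them into $\lceil L/\ell\rceil$ words of $\ell$ bits. Let $A_h(i,j)$ be the $h$-th word of $x_{ij}$.

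The formula $\Phi$ describes a circuit that does the following.

- It guesses $i,j\in\{1,\dots,r\}$ in binary and decodes them into indicator variables $\alpha_1,\dots,\alpha_r$ and $\alpha'_1,\dots,\alpha'_r$.
- It computes the product $ij$.
- It guesses words $\xi_1,\dots,\xi_{\lceil L/\ell\rceil}$ and checks that $f$ accepts their first $L$ bits.

Decoding takes $O(r)$ gates and multiplication takes $O(\log^2(r+1))$ gates. So $\Phi$ has size $O(s+r)$.

For each $h$ we add two blocks from Lemma 4. The first has table $A_h$ and $z=Rij+\xi_h$. The second has table $2^\ell-1-A_h$ and $z=Rij+(2^\ell-1-\xi_h)$. No further gates are needed for $z$. Its bits are those of $\xi_h$ or their negations, then a variable forced to be false, then the bits of $ij$.

The two blocks express $\xi_h\ge A_h(i,j)$ and $\xi_h\le A_h(i,j)$. Together, all blocks force the guessed words to spell $x_{ij}$. They have $O((r+\ell)L/\ell)$ values in total, none of them free, and each has $O(2^\ell r^2)$ intervals. Since $L\le s$, Lemma 3 gives the claim. ∎

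**Theorem 2.** *For every $\varepsilon>0$, EGC-Cons$(k)$ has no compression of size $O(k^{2-\varepsilon})$ unless NP ⊆ coNP/poly.*

*Proof.* We may assume $\varepsilon\le1$. Apply Lemma 5 to 3CNF satisfiability with $\ell=1$ and $r=s^{\lceil2/\varepsilon\rceil}$. This takes polynomial time and gives $k=O(rs)$. The compression has $O((rs)^{2-\varepsilon})=O(r^2)$ bits. Apply Lemma 2 with $t=r^2$ and $c=O(1)$. ∎

Longer words give more. Jansen, Roy and Włodarczyk [16] obtained a cubic kernel lower bound for an edge-weighted clique problem by storing data in binary weights. Our numbers are multiplicities of variables and are therefore unary. So long words cost superpolynomial time, and this is why we need a stronger assumption.

**Theorem 3.** *Suppose EGC-Cons$(k)$ has a compression of size $O(k^\gamma)$, where $\gamma\ge2$. Let $a\ge1$ satisfy $a(\gamma-2)<1$, and put*
$$\delta=\frac{1-a(\gamma-2)}3 .$$
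*If a family of functions $f:\{0,1\}^L\to\{0,1\}$ has nondeterministic circuits of size $O(L^a)$, then the functions $1-f$ have nondeterministic circuits of size $2^{O(L^{1-\delta})}$.*

*Proof.* Apply Lemma 5 with $\ell=\lceil L^{1-\delta}\rceil$ and $r=\lceil L^{a-\delta}\rceil$. The constraint has $O(L^a)$ holes. Constructing and compressing it takes time $2^{O(L^{1-\delta})}$ and produces $O(L^{a\gamma})$ bits. With $t=r^2$, this is at most $ct$ bits for some
$$c=O\bigl(L^{a(\gamma-2)+2\delta}\bigr)=O(L^{1-\delta}).$$
Apply Lemma 2. ∎

**Corollary 1.** *Under (H), EGC-Cons$(k)$ has no compression of size $O(k^{3-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* We may assume $\varepsilon<1$. Choose $a>1$ with $a(1-\varepsilon)<1$. By Section 3, satisfiability has nondeterministic circuits of size $O(L^a)$, where $L=\Theta(m\log m)$. Theorem 3 gives nondeterministic circuits of size $2^{O(m^{1-\delta/2})}$ for unsatisfiability. ∎

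No assumption is needed if the preprocessing has to remember which branches are consistent.

**Proposition 1.** *For every large $r$ there are $2^{r^3}$ EGC constraints, with $k=\Theta(r)$ holes and at most $2^k$ variables, that have pairwise different sets of consistent branches. They all have the same values, cardinality sets, irregular variables, and domains of irregular variables. Hence recording the consistent branches requires $\Omega(k^3)$ bits.*

*Proof.* Use the construction of Lemma 5 with $L=\ell=r$ and $f\equiv1$. Add to $\Phi$ the clause $z\vee\neg z$ for each of its variables $z$. Then the cardinality set of every literal has a hole, so a consistent branch determines a truth assignment.

By Lemma 3, the consistent branches determine the set of triples $(i,j,x_{ij})$. There are $2^{r^3}$ such sets, and only the bulk variables depend on the strings $x_{ij}$. Every controlled value contributes a hole, so $4r\le k=O(r)$. The number of variables is $2^rr^{O(1)}\le2^k$. ∎

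## 5 Polynomial Kernels for EGC Constraints

### 5.1 A Cubic Kernel

**Theorem 4.** *EGC-Cons$(k)$ has a compression to $O(k^3)$ bits and a kernel with $O(k^3)$ variables and values. More precisely, both bounds are $O(1+k^2\min\{\log n,k_D\})$. All domains of the kernel have two elements, and the kernel can be written with $O(k^3\log k)$ bits.*

We first summarize the regular variables. Partition $D$ into consecutive intervals $Z_1,\dots,Z_p$, called *zones*, with boundaries $0=t_0<\dots<t_p=d$. The *profile* of a partial instantiation is the vector of the total loads of the zones. For $y\in\mathbb Z^p$ write $Y_i=y_1+\dots+y_i$, with $Y_0=0$.

Profiles of *partial* instantiations are subject to conditions on arbitrary unions of zones. The next lemma shows that conditions on consecutive zones suffice if we only need the maximal profiles. Its proof uses prefix sums, as in Dürr and Hurand [10], and the projection of difference constraints by shortest paths, as in Dechter, Meiri and Pearl [6].

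**Lemma 6.** *Let $X_0$ be a set of at most $n$ variables with interval domains, and let $\hat\mu\in\{0,\dots,n\}^D$. In polynomial time we can compute integers $\Delta_{ij}\in[-n,n]$, $0\le i,j\le p$, such that the set*
$$\mathcal Y=\{\,y\in\mathbb Z^p: Y_j-Y_i\le\Delta_{ij}\text{ for all }i,j\,\}$$
*has the following properties.*

1. *Every $y\in\mathcal Y$ is the profile of a $\hat\mu$-bounded partial instantiation of $X_0$.*
2. *The profile of every $\hat\mu$-bounded partial instantiation of $X_0$ is coordinatewise at most some $y\in\mathcal Y$.*

*Proof.* Compute a largest $\hat\mu$-bounded partial instantiation of $X_0$. Let $X^*$ be the set of variables it assigns, and let $n^*=|X^*|$.

Take any other $\hat\mu$-bounded partial instantiation. By Fact 1, there is one that assigns all of $X^*$ and has at least the same load at every value. By maximality, it assigns exactly $X^*$. So it suffices to make $\mathcal Y$ the set of profiles of the $\hat\mu$-bounded instantiations of $X^*$.

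Let $w^*(S)$ count the variables of $X^*$ whose domain lies in $S$. As the domains are intervals, $w^*(S)$ is the sum of $w^*(J)$ over the maximal intervals $J$ of $S$. By Fact 2, integers $P_0,\dots,P_d$ with $P_0=0$ are therefore the prefix sums of the loads of such an instantiation if and only if
$$P_d-P_0=n^*,\qquad 0\le P_v-P_{v-1}\le\hat\mu_v,\qquad P_b-P_a\ge w^*(\{a+1,\dots,b\})$$
for all $v$ and all $a<b$.

Write this system as inequalities of the form $P_b-P_a\le c$, and represent each by an arc from $a$ to $b$ of length $c$. The digraph is strongly connected. It has no negative cycle, because the system is feasible. Put $\Delta_{ij}=\mathrm{dist}(t_i,t_j)$.

Every solution $P$ gives a member of $\mathcal Y$ by $Y_i=P_{t_i}$. Conversely, for $y\in\mathcal Y$ define
$$P_a=\min_i\bigl(Y_i+\mathrm{dist}(t_i,a)\bigr).$$
These integers satisfy every arc inequality, and $P_{t_j}=Y_j$ for all $j$ by the definition of $\mathcal Y$.

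It remains to bound the distances. A feasible $P$ shows $\mathrm{dist}(a,b)\ge P_b-P_a\ge-n^*$. For the upper bound, descend from $a$ to $0$ along arcs of length 0, take the arc from $0$ to $d$ of length $n^*$, and descend to $b$. ∎

**Lemma 7.** *Let $C$ have $k\ge1$ holes and $n\ge2$ variables. In polynomial time we can compute:*

1. *a string of $O(k^2\log n)$ bits that determines the consistent branches of $C$;*
2. *a CNF formula of size $O(k^2\log n)$ that is satisfiable if and only if $C$ is consistent.*

*Proof.* Cut $D$ at both ends of every maximal interval in the domain of an irregular variable, and on both sides of every irregular value. This gives $p\le4k+1$ zones. The domain of each irregular variable is a union of zones, and each irregular value is a zone by itself.

A *choice* $\sigma$ selects a zone within the domain of each irregular variable, and a maximal interval of $K(v)$ for each irregular value $v$. Let $C_\sigma$ be the constraint restricted accordingly, with cardinality sets $[l_v,u_v]$. Let $e_g$ be the number of irregular variables for which $\sigma$ selects $Z_g$. A branch is consistent if and only if $C_\sigma$ is consistent for some choice $\sigma$ that refines it.

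For $\mu\in\{l,u\}$, let $\hat\mu$ equal $\mu$ on regular values and $n$ on irregular values. This vector does not depend on $\sigma$. Apply Lemma 6 to $\hat\mu$ and the regular variables, and call the resulting set $\mathcal Y_\mu$. We claim that in $C_\sigma$,
$$\nu(\mu)=\max_{y\in\mathcal Y_\mu}\ \sum_{g=1}^p\min\{\mu(Z_g),\,y_g+e_g\}.\tag{1}$$

For "$\le$", restrict a $\mu$-bounded partial instantiation to the regular variables. The restriction is $\hat\mu$-bounded, so its profile is at most some $y\in\mathcal Y_\mu$. The original load of $Z_g$ is then at most both $\mu(Z_g)$ and $y_g+e_g$.

For "$\ge$", take a $\hat\mu$-bounded partial instantiation of the regular variables with profile $y$. At each irregular value $v$, unassign the variables in excess of $\mu_v$. The result is $\mu$-bounded, and $Z_g$ has load $\min\{\mu(Z_g),y_g\}$. The $e_g$ irregular variables with domain $Z_g$ can use any remaining capacity in that zone. This proves (1).

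By Lemma 1 and (1), $C_\sigma$ is consistent if and only if there are $y\in\mathcal Y_u$ and $y'\in\mathcal Y_l$ with
$$\sum_{g=1}^p\min\{u(Z_g),\,y_g+e_g\}=n\qquad\text{and}\qquad y'_g+e_g\ge l(Z_g)\ \text{ for all }g.\tag{2}$$
Since $y_g+e_g$ and $y'_g+e_g$ are at most $n$, we may truncate $l(Z_g)$ and $u(Z_g)$ at $n+1$.

Condition (2) depends only on $\sigma$ and the following data:

- the number $n$ and the two matrices $\Delta$;
- the truncated totals $l(Z_g),u(Z_g)$ for the zones of regular values;
- the maximal intervals of $K(v)$ for the irregular values $v$, and the zones of these values;
- for each irregular variable, the zones in its domain.

These data take $O(k^2\log n)$ bits, which proves the first statement.

For the second, build a circuit that guesses $\sigma$ by indicator bits and guesses the prefix sums of $y$ and $y'$ in binary. It computes the numbers $e_g$, tests membership in $\mathcal Y_u$ and $\mathcal Y_l$, and tests (2). This takes $O(k^2)$ additions, comparisons and selections on numbers of $O(\log n)$ bits. Introducing one variable per gate gives the formula. ∎

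*Proof of Theorem 4.* There are at most $2^{k_D}$ ways to restrict the cardinality sets to maximal intervals, and Lemma 1 decides each in polynomial time. So if $k_D\le\log n$ or $n\le1$, we decide $C$ in polynomial time and output an instance of constant size.

Otherwise $\log n<k_D\le k$. The string of Lemma 7 is the required compression. Applying Lemma 3 without blocks to the formula of Lemma 7 gives the kernel. Each of its domains and cardinality sets is described by two numbers of $O(\log k)$ bits. ∎

The case distinction on $\log n$ follows Harnik and Naor [15], and returning to the original problem through NP-hardness follows Bodlaender, Thomassé and Yeo [3]. For $n\le2^k$, the first part of Lemma 7 matches Proposition 1 up to a constant factor.

### 5.2 Consequences

The kernel shows that a superquadratic lower bound must exclude more than polynomial-time algorithms.

**Proposition 2.** *Suppose that, for every $\varepsilon>0$, every problem in NP can be decided in time $2^{O(L^\varepsilon)}$ on inputs of length $L$. Then EGC-Cons$(k)$ has a kernel of size $O(k^{2+\varepsilon})$ for every $\varepsilon>0$.*

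*Proof.* The kernel of Theorem 4 has polynomial size, so it can be decided in time $2^{O(k^{\varepsilon/2})}$. If $\log n\ge k^{\varepsilon/2}$, this time is polynomial in $n$. Otherwise the kernel has $O(k^{2+\varepsilon/2}\log k)$ bits. ∎

Our kernel may have many more holes than its input. The AtMost-NValue kernel of [13], in contrast, never creates a hole. Chen, Flum and Müller [5] and Fernau et al. [11] excluded strict polynomial kernels for a number of problems under P ≠ NP. As noted in [11], the problems treated there have no polynomial kernels at all unless NP ⊆ coNP/poly. For EGC, the two notions come apart under (H).

**Corollary 2.** *Suppose a polynomial-time algorithm maps every EGC constraint with $k$ holes to an equivalent one with $O(k^\eta)$ holes and $2^{O(k^\theta)}$ variables, where $\eta,\theta\ge0$. Under (H), we have $2\eta+\theta\ge3$. In particular, under (H), for every $\varepsilon>0$:*

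1. *no polynomial kernel guarantees $O(k^{3/2-\varepsilon})$ holes;*
2. *no kernel guarantees both $O(k)$ holes and $2^{O(k^{1-\varepsilon})}$ variables.*

*Without assuming (H), a strict polynomial kernel would give every language in coNP nondeterministic circuits of size $2^{O(L^{2/3+\varepsilon})}$ for every $\varepsilon>0$.*

*Proof.* Compress the output by Theorem 4. This gives $O(k^{2\eta+\theta})$ bits, and Corollary 1 applies. For a polynomial kernel, $\theta>0$ can be taken arbitrarily small.

A strict polynomial kernel gives a compression of size $O(k^\gamma)$ for every $\gamma>2$. Every language in NP has nondeterministic circuits of size $O(L^a)$ for some $a\ge1$. Apply Theorem 3 with $\gamma$ so close to 2 that $\delta\ge1/3-\varepsilon$. ∎

### 5.3 Few Variables with Many Holes

A polynomial kernel survives if we count irregular variables in place of their holes. This is unlikely for AtMost-NValue. With parameter $q_X$, that constraint contains Hitting Set parameterized by the number of sets, which has no polynomial kernel unless NP ⊆ coNP/poly [9].

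**Theorem 5.** *EGC-Cons$(\kappa)$ with $\kappa=q_X+k_D$ has a kernel with $O(\kappa^9)$ variables and values.*

The proof, given in Appendix A, shrinks the domain of each irregular variable to $O(\kappa^3)$ values and then applies Theorem 4. We can now classify all combinations of our four parameters.

**Corollary 3.** *Assume NP ⊄ coNP/poly, and let $\kappa$ be the sum of a nonempty subset of $\{k_X,q_X,k_D,q_D\}$. Then EGC-Cons$(\kappa)$ has a polynomial kernel if and only if the subset contains $k_D$ and at least one of $k_X$ and $q_X$.*

*Proof.* If the condition holds, then $\kappa\ge q_X+k_D$ and Theorem 5 applies. If $k_D$ is missing, then $\kappa\le2k_X+|D|$ and Theorem 1 applies. If both $k_X$ and $q_X$ are missing, then $\kappa\le2k_D$. By [13, Theorem 7], EGC-Cons$(k_D)$ has no polynomial kernel under our assumption. ∎

## 6 Conclusion

Once all of its holes are counted, the EGC constraint admits preprocessing with a polynomial size guarantee. Under (H), the optimal exponent is 3, and a polynomial guarantee requires creating new holes.

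Three questions remain. The first is whether the cubic lower bound follows from a weaker assumption than (H), within the limits set by Proposition 2. The second is how many holes a polynomial kernel needs: under (H), the optimal exponent lies between $3/2$ and $3$. The third is whether the Uses and Disjoint constraints, studied in [13] under other parameters, have polynomial kernels in the number of holes.

## Appendix A: Proof of Theorem 5

Let $H$ be the set of irregular values, and put $h=q_D$ and $q=q_X$. We mark a few values in the domain of each irregular variable. The marking uses the simplest case of representative sets in matroids, a technique developed for kernelization by Kratsch and Wahlström [17]. The marks must work for all capacities on $H$ at once, and we show that $\binom{h+2}2$ matroids suffice for this.

**Lemma 8.** *Let $\mu^\circ\in\{0,\dots,n\}^D$ be zero on $H$. In polynomial time we can mark at most $1+h+q\binom{h+2}2$ values, and at least one, in the domain of each irregular variable, so that the following holds. For every $\mu$ that agrees with $\mu^\circ$ outside $H$, restricting the irregular variables to their marked values leaves $\nu(\mu)$ unchanged.*

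*Proof.* A *pair* is a tuple $(x,v)$ with $x$ irregular and $v\in\mathrm{dom}(x)$. For a set $E$ of pairs and $S\subseteq D$, let $E[S]$ count the pairs of $E$ whose value lies in $S$. Let $w(S)$ count the regular variables whose domain lies in $S$. Define
$$\Gamma_\mu(E,S)=w(S)+E[S]-\mu(S),\qquad\varphi(E)=\max_{S\subseteq D}\Gamma_\mu(E,S).$$
A *placement* is a set with exactly one pair for each irregular variable. By Fact 2, $n-\nu(\mu)$ is the minimum of $\varphi(E)$ over all placements $E$.

The function $\Gamma_\mu$ is jointly supermodular in $(E,S)$, because $w(S)$ and $E[S]$ are sums of products of indicator variables. So for fixed $E$ the maximizers $S$ are closed under union, and there is a largest one, $S^*(E)$. For $(x,v)\notin E$ we have
$$\varphi(E\cup\{(x,v)\})=\begin{cases}\varphi(E)+1&\text{if }v\in S^*(E),\\ \varphi(E)&\text{otherwise.}\end{cases}\tag{3}$$

*The matroids.* For $i<j$ in $H\cup\{0,d+1\}$, let $D_{ij}=\{i+1,\dots,j-1\}$ and
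$$\varphi_{ij}(E)=\max_{S\subseteq D_{ij}}\Gamma_{\mu^\circ}(E,S).$$
Let $S^*_{ij}(E)$ be the largest maximizer. It contains $H\cap D_{ij}$, since $\mu^\circ$ vanishes on $H$.

The function $\varphi_{ij}$ is supermodular, being a partial maximum of a supermodular function. It also satisfies the analogue of (3). Hence
$$\rho_{ij}(E)=|E|-\varphi_{ij}(E)+\varphi_{ij}(\emptyset)$$
is the rank function of a matroid on the pairs. A pair $(x,v)\notin E$ is spanned by $E$ exactly when $v\in S^*_{ij}(E)$. By Fact 2, $\rho_{ij}$ can be evaluated by matching computations.

*The marking.* For each irregular $x$, mark one arbitrary value of $\mathrm{dom}(x)$ and all of $\mathrm{dom}(x)\cap H$. Then, for each $i<j$ as above, consider the pairs $(x,v)$ with $v\in D_{ij}$. Choose among them a largest $\rho_{ij}$-independent set of size at most $q$, and mark its values. The number of marks is as claimed, and the marks depend only on $\mu^\circ$.

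Fix $\mu$ and a placement $E$ that contains an unmarked pair $(x,v)$. Put $E'=E\setminus\{(x,v)\}$ and $S^*=S^*(E')$. It suffices to find a value $v'$ marked for $x$ with $\varphi(E'\cup\{(x,v')\})\le\varphi(E)$, since we can then repeat the exchange for the other variables.

If $v\in S^*$, any marked value will do, by (3). So assume $v\notin S^*$. As $v$ is unmarked, $v\notin H$. Let $i<v<j$ be the elements of $(H\cup\{0,d+1\})\setminus S^*$ closest to $v$ on either side. Then $H\cap D_{ij}\subseteq S^*$.

**Claim.** $S^*\cap D_{ij}=S^*_{ij}(E')$.

An interval that avoids $i$ and $j$ either lies in $D_{ij}$ or is disjoint from it. So for every $T$ with $H\cap D_{ij}\subseteq T\subseteq D_{ij}$,
$$\Gamma_\mu\bigl(E',(S^*\setminus D_{ij})\cup T\bigr)=\Gamma_\mu(E',S^*\setminus D_{ij})-\mu(H\cap D_{ij})+\Gamma_{\mu^\circ}(E',T).$$
Only the last term depends on $T$. Both $S^*\cap D_{ij}$ and $S^*_{ij}(E')$ are sets of this form, and each is the largest maximizer among them. This proves the claim.

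By the claim, $E'$ does not span $(x,v)$ in the matroid $\rho_{ij}$. The independent set chosen for $x,i,j$ either spans $(x,v)$ or has $q>|E'|$ elements. In both cases it contains a pair $(x,v')$ that $E'$ does not span. Thus $v'\in D_{ij}\setminus S^*_{ij}(E')$, and the claim gives $v'\notin S^*$. By (3), $\varphi(E'\cup\{(x,v')\})=\varphi(E')=\varphi(E)$. ∎

*Proof of Theorem 5.* Apply Lemma 8 twice, once with the lower bounds of the regular values and once with their upper bounds. Restrict each irregular variable to the values marked for it in either application.

For every way of restricting the cardinality sets to maximal intervals $[l_v,u_v]$, both $\nu(l)$ and $\nu(u)$ are preserved. By Lemma 1, the new constraint is equivalent to the old one.

Each of the $q$ irregular variables now has $O(1+h+q(h+1)^2)$ values. Since $h\le k_D$, the new constraint has $O(\kappa^4)$ holes, and $k_D$ is unchanged. Theorem 4 gives a kernel with $O(1+\kappa^8k_D)=O(\kappa^9)$ variables and values. ∎
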